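\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem*{example*}{Example}
\numberwithin{equation}{section}

\def\dt{\partial_t}
\def\dx{\partial_x}
\def\eps{\varepsilon}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\KK{\mathbb{K}}
\def\E{\mathcal{E}}
\def\Q{\mathcal{Q}}
\def\D{\mathcal{D}}
\def\Cay{\mathcal{C}}
\def\Net{\mathfrak{N}}
\def\Re{\operatorname{Re}}
\def\tr{\operatorname{tr}}
\def\wh{\widehat}

\title[Optimal order of reduced models for pipe networks]{On the optimal order of structure-preserving reduced models for damped waves in pipe networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how small a Galerkin model for linear damped waves on a pipe network can be. Consider networks with $m$ ports and friction rate at least $\delta>0$ on every pipe, and prescribe a relative error $\eps$ of the transfer function for frequencies $0<\omega_0\le|\omega|\le\Omega$. For projection onto separate pressure and flux spaces, the order required in the worst case is
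\[
(1+o(1))\,\frac{2m}{\pi^2}\,\Lambda\,\log\frac1\eps,
\qquad
\Lambda=\log\frac{\sinh(\pi\Omega/\delta)}{\sinh(\pi\omega_0/\delta)},
\]
as $\Lambda\to\infty$ and $\eps\to0$. The upper bound is attained by explicit Krylov shifts that do not depend on the number, lengths, or connections of the pipes. The models conserve mass, are passive and exponentially stable, and reproduce the steady states. Decay constants independent of the reduced spaces cost nothing on trees or for constant friction rate, and at most a factor $3/2$ otherwise. The lower bound follows from a sum rule and covers every choice of spaces. For $\omega_0\ge\delta$, no real linear time-invariant model has a better worst-case constant. On such bands, however, a single sufficiently long pipe needs a Galerkin order that grows linearly with the bandwidth, while a model of the same algebraic structure needs only $4\log(1/\eps)$ states.
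\end{abstract}

\maketitle

\begin{quote}
\noindent{\small{\bf Keywords:} structure-preserving model reduction, Galerkin projection, port-Hamiltonian systems, rational Krylov spaces, lower bounds, sum rules}
\end{quote}

\begin{quote}
\noindent{\small{\bf AMS-classification (2020):} 35L05, 35R02, 41A20, 65M60, 93B11}
\end{quote}

\section{Introduction}

We ask how many states a reduced model for damped pressure waves in a pipe network must have. Egger, Kugler, Liljegren-Sailer, Marheineke, and Mehrmann \cite{EKLMM} constructed such models by Galerkin projection onto separate spaces for pressure and flux. Their spaces come from a Krylov iteration with one shift and are then enlarged, so that the model conserves mass and is uniformly exponentially stable. Accuracy is expressed through matching moments, without a bound for the error in terms of the order. Moreover, the flux space contains all edgewise constant functions and therefore grows with the network. In this paper we find the worst-case order of the best possible Galerkin model on a given frequency band, with the sharp leading constant. It depends on the network only through the number of ports and a lower bound for the friction rate.

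The approach of \cite{EKLMM} has been extended to snapshot-based reduction of nonlinear flows \cite{LM} and equipped with a posteriori error bounds \cite{SLM}. These works keep all conservative constant fluxes in the reduced space. Error bounds for balancing and spectral factorization methods are given in \cite{BMS,BU}; they involve quantities that have to be computed from the system. The convergence of Krylov projections for self-adjoint dynamical systems is estimated in \cite{DZ} by means of a nonlinear numerical range. For lower bounds based on Kolmogorov widths or Hankel singular values, see \cite{GLP,GU,UG}. Such bounds do not use the damping structure that a Galerkin model inherits.

Closest to our upper bound is the theory of rational interpolation of Markov functions \cite{Gonchar}. Beckermann, Bisch, and Luce \cite{BBL} bound the relative interpolation error on real sets by a Blaschke product, show that an inverse square root is essentially the worst case, and also treat discs. For one port and constant friction rate, the transfer function of a network can be transformed into such a Markov function. For general networks the damping is not proportional to the mass, and we use instead a change of variables after which the network and its compatible Galerkin models remain positive real.

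Our lower bounds for Galerkin models are related to the limitations of broadband matching found by Bode and Fano \cite{Bode,Fano}. A long pipe returns almost no echo. We show that each state of a Galerkin model can suppress only a fixed amount of reflection, measured by an integral with the weight $\coth(\pi|\omega|/\delta)$. To our knowledge, this sum rule and the resulting sharp order are new, as is the unbounded gap between Galerkin models and other models of the same structure that we exhibit on a single pipe.

Section~\ref{sec:model} describes the problem and summarizes the results. Part~I constructs reduced models whose order is independent of the size of the network. Part~II contains the lower bounds and compares Galerkin projection with other kinds of models.

\section{Model problem and outline of the results}\label{sec:model}

\subsection{Model problem}
A network is a finite connected directed graph whose edges $e\in\E$ are intervals. The vertices of degree one are called ports, and we assume that there are $m\ge1$ of them. Pressure and flux satisfy
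\begin{align}\label{eq:pde}
a\,\dt p+\dx q=0,\qquad b\,\dt q+\dx p+d\,q=0
\end{align}
on each edge, with positive and edgewise constant coefficients $a,b,d$. At the inner vertices the pressure is continuous and the fluxes balance. The input $u\in\RR^m$ consists of the pressures at the ports, and the output $y=\Gamma q\in\RR^m$ of the fluxes entering there. We call $d/b$ the \emph{friction rate}. For $\delta>0$ let
\begin{align*}
\Net(m,\delta)=\{\text{networks with $m$ ports and $d/b\ge\delta$ on every edge}\},
\end{align*}
and write $\bar\delta$ for the largest friction rate of a given network.

Let $(\cdot,\cdot)$ be the scalar product of $L^2(\E)$, extended bilinearly to complex functions, and put $\|f\|_c^2=(cf,\bar f)$. By $\Q$ we denote the space of edgewise $H^1$ fluxes that balance at the inner vertices; derivatives are taken edgewise. The weak form of the problem is
\begin{align}
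(a\dt p,\tilde p)+(\dx q,\tilde p)&=0 &&\text{for all }\tilde p\in L^2(\E),\label{eq:w1}\\
(b\dt q,\tilde q)-(p,\dx\tilde q)+(dq,\tilde q)&=u^\top\Gamma\tilde q &&\text{for all }\tilde q\in\Q.\label{eq:w2}
\end{align}
Let $\Pi$ be the projection onto $\Q^0=\{q\in\Q:\dx q=0\}$ that is orthogonal for $\|\cdot\|_d$. We use three known facts. The map $\dx:\Q\to L^2(\E)$ is onto \cite[Lemma~4.4]{EK}. There is a constant $C_P$, depending on the network, such that
\begin{align}\label{eq:poincare}
\|w\|_b\le C_P\|\dx w\|_{1/a}\qquad\text{for all $w\in\Q$ with $\Pi w=0$};
\end{align}
see \cite[Lemma~5.4]{EK}. Finally, each constant input $u$ has a unique steady state $(p_u,q_u)$; see \cite{EK,EKLMM}.

\subsection{Reduced models}
A \emph{Galerkin model} is obtained by restricting solutions and test functions in \eqref{eq:w1}--\eqref{eq:w2} to real finite dimensional spaces $P_H\subset L^2(\E)$ and $Q_H\subset\Q$. Its \emph{order} is $N=\dim P_H+\dim Q_H$. In coordinates it reads
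\begin{align}\label{eq:red}
M_1\dot z_1+Gz_2=0,\qquad M_2\dot z_2-G^\top z_1+Dz_2=B_2u,\qquad y=B_2^\top z_2,
\end{align}
with symmetric positive definite $M_1,M_2,D$. The models of \cite{EKLMM} have this form once their Lagrange multipliers are eliminated. More generally, a \emph{linear model of order $N$} is any system with a transfer function
\begin{align}\label{eq:lin}
\wh H(s)=C(sM+A)^{-1}B+D_0,
\end{align}
where all matrices are real and $sM+A$ is a regular $N\times N$ pencil.

\subsection{Basic properties and compatibility conditions}
The mass is $(ap,1)$ and the energy is $E=\frac12(\|p\|_a^2+\|q\|_b^2)$. As in \cite{EKLMM}, we want to retain the following properties.
\begin{itemize}\itemsep0.5ex
\item[(P1)] The time derivative of the mass is the sum of the outputs.
\item[(P2)] The energy satisfies $\frac{d}{dt}E=-\|q\|_d^2+u^\top y$.
\item[(P3)] For $u=0$ the energy decays exponentially.
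\item[(P4)] Every constant input has a unique steady state.
\end{itemize}
We obtain them from the conditions
\begin{itemize}\itemsep0.5ex
\item[(A1)] $1\in P_H$;
\item[(A2)] $aP_H=\dx Q_H$;
\item[(A3$'$)] $\Pi Q_H\subset Q_H$.
\end{itemize}
The first two are those of \cite{EKLMM}. The third makes the constants in (P3) independent of the spaces. It replaces the stronger requirement $\Q^0\subset Q_H$ of that paper, which costs one state for every independent cycle of the graph.

\subsection{Accuracy}
Let $H(s)$ be the $m\times m$ transfer function of the network. Throughout, $0<\omega_0<\Omega$ and $0<\eps\le1/10$. A model is called \emph{$\eps$-accurate} if, in the spectral norm,
\begin{align}\label{eq:acc}
\|H(i\omega)-\wh H(i\omega)\|\le\eps\,\|H(i\omega)\|\qquad\text{for }\omega_0\le|\omega|\le\Omega.
\end{align}
We refer to these frequencies as the band, and set
\begin{align}\label{eq:Lambda}
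\ell=\log\frac1\eps,\qquad W=\frac{\Omega-\omega_0}{\delta},\qquad
\Lambda=\log\frac{\sinh(\pi\Omega/\delta)}{\sinh(\pi\omega_0/\delta)}=\int_{\omega_0}^\Omega\frac\pi\delta\coth\frac{\pi\omega}\delta\,d\omega.
\end{align}
One always has $\Lambda\ge\pi W$. In the wave regime $\omega_0\ge\delta$ the difference is less than $0.002$. In the diffusive regime $\Omega\ll\delta$ one has $\Lambda\approx\log(\Omega/\omega_0)$.

\subsection{Overview}
Let $N^*$ be the smallest number such that every network in $\Net(m,\delta)$ has an $\eps$-accurate Galerkin model of order at most $N^*$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that
\begin{align}\label{eq:main}
\frac{2m}{\pi^2}\,\Lambda\,\log\frac1\eps\;\le\;N^*\;\le\;\frac{2m}{\pi^2}\,\big(\sqrt\Lambda+8\big)^2\log\frac{500}\eps .
\end{align}
The ratio of the two sides tends to one as $\Lambda\to\infty$ and $\eps\to0$, at any relative speed. The models behind the upper bound satisfy (P1)--(P4), whereas the lower bound needs no compatibility condition. Since $\Lambda\to\infty$ as $\omega_0\to0$, no bound independent of the network exists without a lower frequency limit.

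Section~\ref{sec:compare} makes three comparisons.
\begin{itemize}\itemsep0.5ex
\item Admitting all linear models does not improve the leading constant in \eqref{eq:main} if $\omega_0\ge\delta$, and improves it by at most a factor $3$ in general (Theorem~\ref{thm:all}).
\item On a fixed network with long pipes at its ports and for $\omega_0\ge\delta$, Galerkin models can be larger than other models of the form \eqref{eq:red} by an arbitrary factor (Theorem~\ref{thm:gap}).
\item If it has to serve pipes of all lengths, the iteration with one fixed shift from \cite{EKLMM} misses the leading constant by at least a factor $\pi$ for $\omega_0\ge\delta$. Its order also grows like a power of $\Omega/\omega_0$ instead of a logarithm (Lemma~\ref{lem:single}).
\end{itemize}

\section*{Part I: Reduced models of network-independent order}

In this part we fix an arbitrary network in $\Net(m,\delta)$. We first bound the error for given shifts, then choose the shifts, and finally enforce the compatibility conditions.

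\section{An a priori error bound}

\subsection{A change of the frequency variable}
With principal square roots, define
\begin{align*}
\kappa(s)&=\sqrt{s(s+\delta)} &&\text{on }\D=\{\Re s>-\delta/2\}\setminus(-\delta/2,0],\\
g(s)&=\sqrt{s/(s+\delta)} &&\text{on }\D_0=(\CC\cup\{\infty\})\setminus[-\delta,0].
\end{align*}
Each function maps its domain conformally onto the right half-plane, and $\kappa=(s+\delta)g=s/g$ on $\D$. They are the propagation constant and the characteristic admittance of a pipe with $a=b=1$ and $d=\delta$.

For $\omega>0$ write $\kappa(i\omega)=\alpha+i\nu$, $\rho=|\kappa(i\omega)|$, and $\varphi=\arctan(\alpha/\nu)$. From $\nu^2-\alpha^2=\omega^2$ and $2\alpha\nu=\delta\omega$ we get $0<\varphi<\pi/4$ and
\begin{align}\label{eq:geom}
0<\alpha<\frac\delta2,\qquad \omega<\nu<\omega+\frac\delta2,\qquad \frac{2\alpha}\delta=\sqrt{1-\tan^2\varphi},\qquad \rho^2=\omega\sqrt{\omega^2+\delta^2}.
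\end{align}
Moreover, $\alpha^2=\delta^2/(2+2\sqrt{1+\delta^2/\omega^2})$. Hence $\alpha$ increases with $\omega$, and $\alpha>0.45\,\delta$ for $\omega\ge\delta$. We also have $|g(i\omega)|<1$ and $0<\arg g(i\omega)<\pi/4$.

Taking Laplace transforms in \eqref{eq:w1}--\eqref{eq:w2} and eliminating the pressure gives $H(s)u=\Gamma q(s;u)$, where $q=q(s;u)$ solves
\begin{align}\label{eq:freq}
\mathfrak a_s(q,\tilde q):=s(bq,\tilde q)+(dq,\tilde q)+s^{-1}(a^{-1}\dx q,\dx\tilde q)=u^\top\Gamma\tilde q\qquad\text{for all }\tilde q\in\Q.
\end{align}
Spaces are complexified where necessary. For a Galerkin model with (A2), the flux $\wh q(s;u)$ and the transfer function $\wh H$ are given by the same problem on $Q_H$. We write
\begin{align*}
\Cay(X)=(I-X)(I+X)^{-1},\qquad F=H/g,\qquad \wh F=\wh H/g,\qquad S=\Cay(F),\qquad \wh S=\Cay(\wh F).
\end{align*}
Recall that $\|\Cay(X)\|\le1$ whenever $X+X^*\ge0$. The matrix $S$ describes the reflection of waves at the ports.

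\begin{lemma}[Positivity]\label{lem:pos}
Let (A2) hold. For $s\in\D$, problem \eqref{eq:freq} is uniquely solvable on $\Q$ and on $Q_H$, the solutions are analytic in $s$, and $F+F^*\ge0$ and $\wh F+\wh F^*\ge0$.
\end{lemma}
\begin{proof}
We have
\begin{align*}
g\,\mathfrak a_s(q,\bar q)=\kappa\|q\|_b^2+g\|q\|_{d-\delta b}^2+\kappa^{-1}\|\dx q\|_{1/a}^2 .
\end{align*}
Here $d-\delta b\ge0$, and $\kappa$, $g$, $\kappa^{-1}$ have positive real parts. Thus $g\,\mathfrak a_s$ is coercive, locally uniformly in $s$. The Lax--Milgram lemma gives solvability, and analyticity follows from that of $\mathfrak a_s$. Testing \eqref{eq:freq} with $\bar q$ yields $u^*Hu=\overline{\mathfrak a_s(q,\bar q)}$. Hence $u^*Fu=|g|^{-2}\,\overline{g\,\mathfrak a_s(q,\bar q)}$ has nonnegative real part. The same argument applies on $Q_H$.
\end{proof}

\subsection{Rational Krylov spaces}
Let $s_1,\dots,s_L\in\D$ be a list of shifts that is invariant under conjugation, with repetitions allowed. Let $\KK$ be spanned by the real and imaginary parts of $\partial_s^iq(s_j;u)$ for $u\in\RR^m$ and $0\le i<n_j$, where $n_j$ is the multiplicity of $s_j$. Since $q(\bar s;u)=\overline{q(s;u)}$ for real $u$, we have $\dim\KK\le mL$. With $\kappa_j=\kappa(s_j)$, put
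\begin{align*}
\beta(s)=\prod\nolimits_{j=1}^L\frac{\kappa(s)-\kappa_j}{\kappa(s)+\bar\kappa_j}.
\end{align*}

\begin{lemma}[Relative error]\label{lem:err}
Let (A2) hold and $\KK\subset Q_H$. Then $H-\wh H$ vanishes at $s_j$ to order at least $2n_j$. At every $s\in\D$ with $2|\beta(s)|^2<1$,
\begin{align*}
\|H(s)-\wh H(s)\|\le\frac{4|\beta(s)|^2}{1-2|\beta(s)|^2}\,\|H(s)\|.
\end{align*}
\end{lemma}
\begin{proof}
The first assertion is the usual Hermite property; cf.\ \cite{BG}. Put $e(s;u)=q(s;u)-\wh q(s;u)$. The Taylor polynomial of $q(\cdot\,;u)$ of degree $n_j-1$ at $s_j$ takes values in $Q_H$, so C\'ea's lemma gives $e(s;u)=O(|s-s_j|^{n_j})$. By symmetry of $\mathfrak a_s$ and Galerkin orthogonality,
\begin{align*}
\tilde u^\top(H(s)-\wh H(s))u=\mathfrak a_s\big(e(s;\tilde u),e(s;u)\big)=O(|s-s_j|^{2n_j}).
\end{align*}

For a constant $c>0$ consider
\begin{align*}
X_c=\Cay(F/c)-\Cay(\wh F/c)=2c\,(cI+F)^{-1}(\wh F-F)(cI+\wh F)^{-1}.
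\end{align*}
By Lemma~\ref{lem:pos}, this function is analytic on $\D$ with norm at most $2$. By the first assertion, $X_c/\beta^2$ is analytic as well. As a function of $\kappa$, the modulus of $\beta$ tends to one at the imaginary axis and at infinity. The maximum principle therefore gives $\|X_c\|\le2|\beta|^2$ on $\D$.

Now fix $s$, choose $c>\|F(s)\|$, and let $r=\|\wh F(s)-F(s)\|$. Solving the identity above for $\wh F-F$ gives
\begin{align*}
r\le\frac1{2c}\cdot2c\cdot2|\beta(s)|^2\cdot(2c+r).
\end{align*}
We rearrange, let $c\to\|F(s)\|$, and multiply by $|g(s)|$.
\end{proof}

\section{Choice of the shifts}

It remains to make $\beta$ small on the band. In the variable $\kappa$ we superimpose an arithmetic progression, which serves the wave regime, and a geometric progression in the spirit of Newman \cite{Newman}, which serves the diffusive regime. Let $\rho_0=|\kappa(i\omega_0)|$, $\rho_1=|\kappa(i\Omega)|$, and
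\begin{align*}
\theta=\sqrt\Lambda+2,\qquad \tau=\frac{\theta}{2(\theta-1)}\log\frac{500}\eps,\qquad h_1=\frac{\pi\delta}\tau,\qquad h_2=\frac{\pi^2}{4\tau}.
\end{align*}
The list $\kappa_1,\dots,\kappa_L$ consists of
\begin{align}
&\text{the pairs }\delta\pm i\eta &&\text{for }\eta\in h_1\ZZ\cap[\omega_0-\theta\delta,\ \Omega+\delta/2+\theta\delta],\label{eq:fam1}\\
&\text{the points }e^{\eta} &&\text{for }\eta\in h_2\ZZ\cap[\log\rho_0-\theta,\ \log\rho_1+\theta],\label{eq:fam2}
\end{align}
and the shifts are $s_j=-\delta/2+(\delta^2/4+\kappa_j^2)^{1/2}$.

\begin{lemma}[Explicit shifts]\label{lem:shifts}
These shifts satisfy $|\beta(i\omega)|^2\le\eps/6$ on the band, and
\begin{align*}
L+2\le\frac1{\pi^2}\big(\sqrt\Lambda+8\big)^2\log\frac{500}\eps.
\end{align*}
\end{lemma}
\begin{proof}
Let $f\ge0$ be even and nonincreasing on $[0,\infty)$. The sum of $f$ over the points of any grid of spacing $h$ that lie in $[-c,c]$ is at least
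\begin{align}\label{eq:riemann}
h^{-1}\int_{-c}^cf(t)\,dt-f(0).
\end{align}
This follows by integration over the superlevel sets of $f$, because an interval of length $l$ contains at least $l/h-1$ grid points.

By symmetry we may assume $\omega_0\le\omega\le\Omega$. Every shift contributes a nonnegative amount to $-\log|\beta(i\omega)|$. The point $\delta+i\eta$ contributes $f_1(\eta-\nu)$, where
\begin{align*}
f_1(t)=\frac12\log\frac{(\delta+\alpha)^2+t^2}{(\delta-\alpha)^2+t^2}.
\end{align*}
We have $f_1(0)\le\log3$, $\int_\RR f_1=2\pi\alpha$, and $f_1(t)\le2\delta\alpha/t^2$. Hence the integral of $f_1$ over $[-\theta\delta,\theta\delta]$ is at least $2\pi\alpha(1-1/\theta)$. The point $e^\eta$ contributes $f_2(\eta-\log\rho)$, where
\begin{align}\label{eq:f2}
f_2(t)=\operatorname{artanh}\frac{\sin\varphi}{\cosh t}.
\end{align}
Here $f_2(0)\le\log(1+\sqrt2)<\log3$, and the substitution $v=\sinh t$ gives
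\begin{align*}
\frac{\partial}{\partial\varphi}\int_{-\theta}^\theta f_2\,dt=\int_{-\sinh\theta}^{\sinh\theta}\frac{\cos\varphi}{v^2+\cos^2\varphi}\,dv\ge\pi-\frac2\theta .
\end{align*}
As $f_2$ vanishes for $\varphi=0$, its integral over $[-\theta,\theta]$ is at least $\pi\varphi(1-1/\theta)$.

By \eqref{eq:geom}, the ranges in \eqref{eq:fam1} and \eqref{eq:fam2} contain the windows $|\eta-\nu|\le\theta\delta$ and $|\eta-\log\rho|\le\theta$, respectively. Thus \eqref{eq:riemann} yields
\begin{align*}
-\log|\beta(i\omega)|\ge\tau\Big(1-\frac1\theta\Big)\Big(\frac{2\alpha}\delta+\frac{4\varphi}\pi\Big)-\log9 .
\end{align*}
With $t=\tan\varphi\in(0,1)$, the last bracket equals $\sqrt{1-t^2}+\frac4\pi\arctan t\ge\sqrt{1-t^2}+t\ge1$. Consequently $|\beta(i\omega)|^2\le81\eps/500\le\eps/6$.

Counting the grid points gives
\begin{align}\label{eq:count}
L\le\frac{2\tau}{\pi^2}\Big(\pi W+2\log\frac{\rho_1}{\rho_0}+\frac\pi2+(2\pi+4)\theta\Big)+3.
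\end{align}
From \eqref{eq:geom} we have $2\log(\rho_1/\rho_0)\le\log(\Omega/\omega_0)+\log(1+W)$. Furthermore, $1+1/z-\coth z\le\min\{1,1/z\}\le2/(1+z)$ for $z>0$, so
\begin{align*}
\pi W+\log\frac\Omega{\omega_0}-\Lambda=\int_{\pi\omega_0/\delta}^{\pi\Omega/\delta}\Big(1+\frac1z-\coth z\Big)dz\le2\log(1+\pi W).
\end{align*}
Put $\lambda=\sqrt\Lambda$. Since $\pi W\le\Lambda$ and $\log(1+\Lambda)\le\lambda$, the bracket in \eqref{eq:count} is at most $\lambda^2+14\lambda+23$. Its product with $\theta/(\theta-1)=1+1/(\lambda+1)$ is at most $\lambda^2+15\lambda+46$. The claim follows because $5\le6\pi^{-2}\log(500/\eps)$.
\end{proof}

\section{Subspace construction}

\subsection{Stability}
We first show that (A3$'$) suffices for uniform decay. The proof is a variant of the modified energy argument in \cite{EK}.

\begin{lemma}[Structural properties]\label{lem:stab}
A Galerkin model with (A1)--(A2) satisfies (P1)--(P4). If also (A3$'$) holds, then for $u=0$
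\begin{align}\label{eq:decay}
E(t)\le3e^{-2\gamma t/3}E(0),\qquad \gamma=\big(2/\delta+\bar\delta C_P^2\big)^{-1}.
\end{align}
\end{lemma}
\begin{proof}
Testing with $\tilde p=1$ gives (P1), and testing with $(p,q)$ gives (P2).

Assume (A3$'$) and $u=0$. By (A2) and (A3$'$), there is a unique $w(t)\in Q_H$ with $\dx w=ap$ and $\Pi w=0$. By (A2), equation \eqref{eq:w1} implies $a\dt p=-\dx q$, and so $\dt w=-(q-\Pi q)$. From \eqref{eq:poincare} we have $\|w\|_b\le C_P\|p\|_a$. Testing \eqref{eq:w2} with $w$ now gives
\begin{align*}
\frac d{dt}(bq,w)&=\|p\|_a^2-(dq,w)-(bq,q-\Pi q)\\
&\ge\|p\|_a^2-\bar\delta^{1/2}C_P\|q\|_d\|p\|_a-\delta^{-1}\|q\|_d^2
\ \ge\ \frac12\|p\|_a^2-\frac1{2\gamma}\|q\|_d^2 .
\end{align*}
Since $\gamma\le\delta$, the function $\widetilde E=E-\gamma(bq,w)$ satisfies
\begin{align*}
\frac d{dt}\widetilde E\le-\frac12\|q\|_d^2-\frac\gamma2\|p\|_a^2\le-\gamma E.
\end{align*}
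Moreover, $|(bq,w)|\le C_PE$ and $\gamma C_P\le1/2$, so that $E/2\le\widetilde E\le3E/2$. This proves \eqref{eq:decay}.

Without (A3$'$), replace $\Pi$ by the $d$-orthogonal projection onto $Q_H\cap\Q^0$. Then \eqref{eq:poincare} holds on the finite dimensional space $Q_H$ with some constant, and the same argument gives (P3). Finally, (P3) implies that the system matrix is invertible, which is (P4).
\end{proof}

\subsection{Modification of the Krylov space}
For each steady state $(p_u,q_u)$, let $w_u\in\Q$ be determined by $\dx w_u=ap_u$ and $\Pi w_u=0$. We set
\begin{align}\label{eq:spaces}
Q_H=\KK+\operatorname{span}\{q_u,w_u:u\in\RR^m\},\qquad Q_H^+=Q_H+\Pi\KK,\qquad P_H=a^{-1}\dx Q_H .
\end{align}

\begin{lemma}[Compatibility]\label{lem:comp}
The pairs $(P_H,Q_H)$ and $(P_H,Q_H^+)$ satisfy (A1)--(A2) and contain all steady states. Their orders are at most $2mL+3m$ and $3mL+3m$, respectively, and the second pair satisfies (A3$'$). If the graph is a tree or $d/b$ is constant, then $Q_H^+=Q_H$.
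\end{lemma}
\begin{proof}
Condition (A2) holds by definition, since $\dx Q_H^+=\dx Q_H$. We have $p_u=a^{-1}\dx w_u\in P_H$, and $p_u=1$ for $u=(1,\dots,1)^\top$, which gives (A1). As $q_u\in\Q^0$, the dimensions of $P_H$, $Q_H$, and $Q_H^+$ are at most $mL+m$, $mL+2m$, and $2mL+2m$. Condition (A3$'$) for $Q_H^+$ follows from $\Pi q_u=q_u$ and $\Pi w_u=0$.

The steady fluxes satisfy $(dq_u,z)=u^\top\Gamma z$ for all $z\in\Q^0$. On a tree, $\Gamma$ is injective on $\Q^0$, so the $q_u$ span $\Q^0$ and $\Pi\KK\subset Q_H$. If $d=\bar\delta b$, then testing \eqref{eq:freq} with $z\in\Q^0$ gives $\Pi q(s;u)=\bar\delta(s+\bar\delta)^{-1}q_u$. Again $\Pi\KK\subset Q_H$.
\end{proof}

\subsection*{Summary}
Combining the preceding lemmas gives the upper bound in \eqref{eq:main}.

\begin{theorem}[Upper bound]\label{thm:upper}
For every network in $\Net(m,\delta)$, the Galerkin model on $(P_H,Q_H)$ defined by \eqref{eq:fam1}, \eqref{eq:fam2}, and \eqref{eq:spaces} is $\eps$-accurate, satisfies (P1)--(P4), reproduces the steady states exactly, and has order
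\begin{align*}
N\le\frac{2m}{\pi^2}\big(\sqrt\Lambda+8\big)^2\log\frac{500}\eps .
\end{align*}
If the graph is a tree or $d/b$ is constant, it also satisfies the uniform estimate \eqref{eq:decay}. For every network in $\Net(m,\delta)$, the model on $(P_H,Q_H^+)$ has all these properties, including \eqref{eq:decay}, with the bound for the order multiplied by $3/2$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:err} and~\ref{lem:shifts} bound the relative error of both models by $(2\eps/3)/(1-\eps/3)\le\eps$. The orders and the structural properties follow from Lemmas~\ref{lem:shifts}, \ref{lem:stab}, and~\ref{lem:comp}. An exact steady state lies in the reduced spaces and solves the reduced equations. By (P4) it is the reduced steady state.
\end{proof}

\section*{Part II: Lower bounds}

We now show that no other choice of spaces can improve the leading constant. The obstruction is already present on a single long pipe.

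\section{A sum rule for Galerkin models}

\subsection{Networks with long feed pipes}
We say that a network has property (F) if it arises as follows.
\begin{itemize}
\item[(F)] Take any network in $\Net(m,\delta)$ and attach to each of its ports a pipe with $a=b=1$ and $d=\delta$, of a common length $T$ with $2T\Re\kappa(i\omega_0)\ge\log(8/\eps)$.
\end{itemize}
This condition does not involve $\Omega$. For $\omega_0\ge\delta$, the length $T=1.2\,\delta^{-1}\log(8/\eps)$ is sufficient. A single pipe with these coefficients that is longer than $2T$ is an example with $m=2$.

\begin{lemma}[Small reflection]\label{lem:feed}
Let (F) hold. Then $\|F-I\|\le0.26\,\eps$ on the band, and every $\eps$-accurate linear model satisfies $\|\wh F-I\|\le1.3\,\eps$ and $\|\wh S\|\le\eps$ there.
\end{lemma}
\begin{proof}
On the attached pipes, with $x$ measured from the ports, the solution has the form
\begin{align}\label{eq:waves}
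p=c_+e^{-\kappa x}+c_-e^{\kappa x},\qquad q=g\,(c_+e^{-\kappa x}-c_-e^{\kappa x}),\qquad c_\pm\in\CC^m.
\end{align}
The relation $y=Hu$ at $x=0$ is equivalent to $c_-=Sc_+$. In the same way, $c_-e^{\kappa T}=S_0c_+e^{-\kappa T}$, where $S_0$ belongs to the network before the pipes were attached. Thus $S=e^{-2\kappa T}S_0$. Lemma~\ref{lem:pos} gives $\|S_0\|\le1$, so $\|S\|\le\eps/8$ on the band. The first estimate now follows from $F-I=-2S(I+S)^{-1}$, and the second from \eqref{eq:acc}. For the third, note that
\begin{align}\label{eq:cay}
\|X-I\|\le1.6\,\eps\qquad\text{implies}\qquad\|\Cay(X)\|\le\frac{1.6\,\eps}{2-1.6\,\eps}\le\eps .
\end{align}
This completes the proof.
\end{proof}

\subsection{Two potential estimates}
The Green functions of $\D$ and $\D_0$ are
\begin{align*}
\Phi(s,\sigma)=\log\bigg|\frac{\kappa(s)+\overline{\kappa(\sigma)}}{\kappa(s)-\kappa(\sigma)}\bigg|
\qquad\text{and}\qquad
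\Phi_0(s,\sigma)=\log\bigg|\frac{g(s)+\overline{g(\sigma)}}{g(s)-g(\sigma)}\bigg|.
\end{align*}
The first estimate below limits what one state of a Galerkin model can contribute. The second will be used for general linear models.

\begin{lemma}[Potential estimates]\label{lem:pot}
For all $\sigma\in\D$ and all $\sigma\in\D_0$, respectively,
\begin{align*}
\int_\RR\Phi(i\omega,\sigma)\,\frac\pi\delta\coth\frac{\pi|\omega|}\delta\,d\omega\le\pi^2
\qquad\text{and}\qquad
\int_\RR\Phi_0(i\omega,\sigma)\,\frac{\delta}{|\omega|\sqrt{\omega^2+\delta^2}}\,d\omega\le\pi^2 .
\end{align*}
\end{lemma}
\begin{proof}
We use the Riesz decomposition theorem \cite[Ch.~4]{AG}: on a domain with a Green function, a nonnegative superharmonic function $V$ is the sum of the Green potential of the measure $-\Delta V/(2\pi)$ and a nonnegative harmonic function. In particular, this potential is at most $V$.

For $s=\xi+i\omega\in\D$, let $V=1$ if $\xi\ge0$, and otherwise
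\begin{align*}
V(s)=\frac2\pi\Big|\arg\Big(-\sin\frac{\pi s}\delta\Big)\Big|=1-\frac2\pi\arctan\Big(\tan\frac{\pi|\xi|}\delta\,\coth\frac{\pi|\omega|}\delta\Big).
\end{align*}
Points of $\D$ with $\xi\le0$ have $\omega\ne0$. Hence $V$ is continuous on $\D$, takes values in $(0,1]$, and is harmonic off the imaginary axis. On that axis, $\partial_\xi V$ jumps from $\frac2\delta\coth(\pi|\omega|/\delta)$ on the left to $0$ on the right. So $V$ is superharmonic, and $-\Delta V/(2\pi)$ is the measure $(\pi\delta)^{-1}\coth(\pi|\omega|/\delta)\,d\omega$ on the axis. This proves the first estimate.

On $\D_0$, take $V=\frac2\pi\Re\arccos(-\delta/s)$ for $\Re s<0$ and $V=1$ elsewhere. Again $V$ is continuous, takes values in $(0,1]$, and is harmonic off the imaginary axis. Near $s=\infty$ it is the minimum of two harmonic functions. The left limit of $\partial_\xi V$ at $i\omega$ is $\frac2\pi\,\delta/(|\omega|\sqrt{\omega^2+\delta^2})$, and the second estimate follows in the same way.
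\end{proof}

\subsection{The sum rule}

\begin{lemma}[Sum rule]\label{lem:sum}
Let $d=\delta b$. For every Galerkin model of order $N$ there are numbers $z_j$ with $\Re z_j\ge0$ such that
\begin{align}\label{eq:blaschke}
\det\wh S=\prod\nolimits_{j=1}^N\frac{\kappa-z_j}{\kappa+\bar z_j}\qquad\text{on }\D.
\end{align}
Consequently $|\det\wh S|\le1$, and
\begin{align}\label{eq:sum}
\int_\RR\log\frac1{|\det\wh S(i\omega)|}\,\coth\frac{\pi|\omega|}\delta\,d\omega\le\pi\delta N .
\end{align}
\end{lemma}
\begin{proof}
Choose bases for which $M_1$ and $M_2$ are identity matrices. Then $D=\delta I$, and
\begin{align}\label{eq:lossless}
\wh F=B_2^\top(\kappa I+\kappa^{-1}G^\top G)^{-1}B_2=B^\top(\kappa I+J)^{-1}B,
\qquad J=\begin{bmatrix}0&G\\-G^\top&0\end{bmatrix},\quad B=\begin{bmatrix}0\\B_2\end{bmatrix}.
\end{align}
Put $X=J+BB^\top$. From $\det(I\pm\wh F)=\det(\kappa I+J\pm BB^\top)/\det(\kappa I+J)$ we obtain
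\begin{align*}
\det\wh S=\det(\kappa I-X^\top)/\det(\kappa I+X).
\end{align*}
The matrix $X$ is real and $X+X^\top\ge0$. Its eigenvalues $z_j$ therefore have nonnegative real parts and are invariant under conjugation, which proves \eqref{eq:blaschke}. Factors with $\Re z_j=0$ equal one. Hence $-\log|\det\wh S|$ is a sum of at most $N$ functions $\Phi(\cdot,\sigma_j)$, and \eqref{eq:sum} follows from Lemma~\ref{lem:pot}.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let a network satisfy (F) and $d=\delta b$. Then every $\eps$-accurate Galerkin model has order
\begin{align*}
N\ge\frac{2m}{\pi^2}\,\Lambda\,\log\frac1\eps .
\end{align*}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:feed} gives $|\det\wh S|\le\eps^m$ on the band. The integrand in \eqref{eq:sum} is nonnegative, so by \eqref{eq:Lambda} the integral is at least $2m\ell\,\delta\Lambda/\pi$.
\end{proof}

Such networks exist for every $m\ge1$; for $m=1$, attach a long pipe to a ring. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore prove \eqref{eq:main}.

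\section{Comparison with other reduced models}\label{sec:compare}

\subsection{An absorbing termination}
Rational approximations of the characteristic admittance are the classical source of absorbing boundary conditions \cite{DGK,EM}. We need the following standard example. Let $k=\lfloor\ell\rfloor\ge2$ and
\begin{align}\label{eq:rk}
r_k(s)=\frac1k\sum_{j=1}^k\frac s{s+t_j}=1-\frac1k\sum_{j=1}^k\frac{t_j}{s+t_j},
\qquad t_j=\frac\delta2\Big(1-\cos\frac{(2j-1)\pi}{2k}\Big).
\end{align}
Note that $t_j>0$ and $\sum_jt_j=k\delta/2$.

\begin{lemma}[Rational approximation]\label{lem:rk}
For $|\omega|\ge\delta$ we have $|1-r_k(i\omega)/g(i\omega)|\le\eps/4$.
\end{lemma}
\begin{proof}
Let $\zeta=(1-g)/(1+g)$. Then $|\zeta|<1$ and $z:=1+2s/\delta=(\zeta+\zeta^{-1})/2$. In terms of the Chebyshev polynomial $T_k$,
\begin{align*}
r_k=(z-1)\frac{T_k'(z)}{kT_k(z)}=g\,\frac{1-\zeta^{2k}}{1+\zeta^{2k}}.
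\end{align*}
For $|\omega|\ge\delta$ we have $|z|\ge\sqrt5$, which forces $|\zeta|<1/4$. As $k\ge2$ and $e^{-k}\le e\,\eps$, it follows that $|\zeta|^{2k}\le(e/16)^2e\,\eps<0.08\,\eps$. This gives the claim.
\end{proof}

\subsection{Arbitrary linear models}
For a model \eqref{eq:lin} and a scalar $c$, the function
\begin{align}\label{eq:deg}
\det(sM+A)\,\det(cI-\wh H(s))=\det\begin{bmatrix}sM+A&B\\C&cI-D_0\end{bmatrix}
\end{align}
is a real polynomial of degree at most $N$ in $s$ and at most $m$ in $c$. We use no other property of the model. In part (a) below, the network returns an echo that is just too strong to be ignored, and we count its phase, as is customary for delay systems.

\begin{theorem}[Linear models]\label{thm:all}$ $
\begin{itemize}\itemsep0.5ex
\item[(a)] There is a network in $\Net(m,\delta)$ for which every $\eps$-accurate linear model has order $N\ge\frac{2m}\pi(W-4)\log\frac1\eps$.
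\item[(b)] Under (F), every $\eps$-accurate linear model has order $N\ge\frac m{\pi^2}(\Lambda-\pi W)\log\frac1\eps-\frac m2$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We may assume $W>4$. Let $T=\ell/\delta$. For $m\ge2$, take a star of $m$ pipes of length $T$ with $a=b=1$ and $d=\delta$. Inserting \eqref{eq:waves} into the conditions at the center gives
\begin{align*}
S=e^{-2\kappa T}U,\qquad U=\tfrac2m\mathbf 1\mathbf 1^\top-I,\qquad \mathbf 1=(1,\dots,1)^\top,
\end{align*}
and $U$ is orthogonal. For $m=1$, join such a pipe of length $T/2$ to a ring of length $T$ with $a=1/2$, $b=2$, $d=2\delta$. By symmetry, this network acts as a closed pipe of length $T$, so the same formula holds with $U=1$.

Consider $\omega\in[\omega_1,\Omega]$ with $\omega_1=\max\{\omega_0,\delta\}$. There $\sigma=\|S\|=e^{-2\alpha T}$ satisfies $\eps\le\sigma\le\eps^{0.9}<0.13$. Since $F=I-2S+2S^2(I+S)^{-1}$, we can write $(\wh H-r_kI)/g=-2S+Z$, where by \eqref{eq:acc} and Lemma~\ref{lem:rk}
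\begin{align*}
\|Z\|\le\eps\,\frac{1+\sigma}{1-\sigma}+\frac{2\sigma^2}{1-\sigma}+\frac\eps4\le1.85\,\sigma .
\end{align*}
Thus $X=-\frac12S^{-1}Z$ has norm less than one, and
\begin{align*}
f:=\det(\wh H-r_kI)=(-2g)^m\,e^{-2m\kappa T}\det U\,\det(I+X)\ne0 .
\end{align*}
The eigenvalues of $I+X$ lie in the right half-plane, so $\det(I+X)$ has a continuous argument of modulus less than $m\pi/2$. The argument of $g^m$ changes by at most $m\pi/4$. By \eqref{eq:geom}, $\nu$ increases by at least $\delta(W-3/2)$ on $[\omega_1,\Omega]$. The argument of $f$ therefore changes by at least
\begin{align*}
2m\ell\,(W-3/2)-5m\pi/4
\end{align*}
on this interval, and by the same amount on its mirror image.

On the other hand, $\wh H-r_kI$ is a linear model of order $N+mk$. By \eqref{eq:deg} with $c=0$, $f$ is a quotient of two polynomials of degree at most $N+mk$. The argument of each linear factor varies by at most $\pi$ along the imaginary axis. Hence
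\begin{align*}
2\pi(N+mk)\ge4m\ell\,(W-3/2)-5m\pi/2 .
\end{align*}
The assertion follows from $k\le\ell$ and $\ell\ge\log10$.

(b) Insert $c=g$ and $s=\delta g^2/(1-g^2)$ in \eqref{eq:deg} and multiply by $(1-g^2)^N$. This gives a real polynomial $f(g)$ of degree at most $2N+m$. On the band, with finitely many exceptions, we have $f(-g)\ne0$ by Lemma~\ref{lem:feed}, and
\begin{align*}
|\det\wh S|=\Big|\frac{f(g)}{f(-g)}\Big|=\prod\nolimits_j\Big|\frac{g-z_j}{g+\bar z_j}\Big|,
\end{align*}
where $z_j$ are the zeros of $f$. Factors with $\Re z_j\le0$ are at least one. Since $|\det\wh S|\le\eps^m$, a sum of at most $2N+m$ functions $\Phi_0(i\omega,\sigma_j)$ is at least $m\ell$ on the band. Lemma~\ref{lem:pot} gives
\begin{align*}
2m\ell\int_{\omega_0}^\Omega\frac{\delta\,d\omega}{\omega\sqrt{\omega^2+\delta^2}}\le\pi^2(2N+m).
\end{align*}
The integral is at least $\Lambda-\pi W$, because with $z=\pi\omega/\delta$
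\[
\frac\pi\delta(\coth z-1)=\frac1\omega\,\frac{2z}{e^{2z}-1}\le\frac1{\omega(1+z)}\le\frac\delta{\omega\sqrt{\omega^2+\delta^2}}.\qedhere
\]
\end{proof}

\begin{remark}
For $\omega_0\ge\delta$, part (a) has the same leading term as \eqref{eq:main}. In the worst case, nothing is then gained by giving up Galerkin projection, passivity, or stability. For general bands, $\max\{2\pi W,\Lambda-\pi W\}\ge2\Lambda/3$, so the possible gain is asymptotically at most a factor $3$.
\end{remark}

\subsection{Structured models that are not projections}
For an individual network the situation is different. To identify the reason, we consider all real port-Hamiltonian models
\begin{align}\label{eq:ph}
M\dot z+(J+R)z=Bu,\quad y=B^\top z,\qquad M=M^\top>0,\quad J=-J^\top,\quad R=R^\top\ge0 .
\end{align}
The next lemma is a form of the Bode--Fano inequality \cite{Bode,Fano}. We include its short proof.

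\begin{lemma}[Bode--Fano inequality]\label{lem:bf}
The transfer function $\wh H$ of \eqref{eq:ph} satisfies
\begin{align*}
\int_\RR\log\frac1{|\det\Cay(\wh H(i\omega))|}\,d\omega\le2\pi\tr(M^{-1}R),
\end{align*}
and the integrand is nonnegative.
\end{lemma}
\begin{proof}
Nonnegativity follows from $\wh H+\wh H^*\ge0$. We may assume $M=I$. If $z_j^\pm$ are the eigenvalues of $J+R\pm BB^\top$, then $\det\Cay(\wh H(s))=\prod_j(s+z_j^-)/(s+z_j^+)$. Integration over symmetric intervals shows that the integral equals $\pi\sum_j(|\Re z_j^+|-|\Re z_j^-|)$. Since $\Re z_j^+\ge0$, we have $\sum_j|\Re z_j^+|=\tr BB^\top+\tr R$. Moreover, $\sum_j|\Re z_j^-|\ge-\sum_j\Re z_j^-=\tr BB^\top-\tr R$.
\end{proof}

\begin{theorem}[The cost of projection]\label{thm:gap}
Let $\omega_0\ge\delta$ and let the network satisfy (F).
\begin{itemize}\itemsep0.5ex
\item[(a)] For every $\Omega$ there is an $\eps$-accurate model of the form \eqref{eq:red} and of order at most $2m\log\frac1\eps$ that satisfies (P1)--(P4) for its own mass, energy, and dissipation.
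\item[(b)] Every $\eps$-accurate model \eqref{eq:ph} satisfies $\tr(M^{-1}R)\ge\frac{m\delta}\pi(W-2)\log\frac1\eps$. In particular, an $\eps$-accurate Galerkin projection of \eqref{eq:w1}--\eqref{eq:w2} onto any real subspace of $L^2(\E)\times\Q$, of product form or not, has dimension
\begin{align*}
N\ge\frac\delta{\bar\delta}\,\frac m\pi\,(W-2)\log\frac1\eps .
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\mu>0$. For each port $v$ and $j=1,\dots,k$, consider
\begin{align*}
\frac1{kt_j}\,\dot p_{vj}-q_{vj}=0,\qquad k\mu\,\dot q_{vj}+p_{vj}+k\,q_{vj}=u_v,\qquad y_v=\sum\nolimits_jq_{vj}.
\end{align*}
This system has the form \eqref{eq:red} and order $2mk$, and it satisfies the corresponding energy balance. The mass $\sum_{v,j}p_{vj}/(kt_j)$ has the derivative $\sum_vy_v$. The system consists of decoupled damped oscillators, so (P3) and (P4) hold. Its transfer function is $\frac1k\sum_js/(\mu s^2+s+t_j)$ times the identity, and tends to $r_kI$ uniformly on the band as $\mu\to0$. By Lemmas~\ref{lem:feed} and~\ref{lem:rk}, $\|F-(r_k/g)I\|\le0.51\,\eps\le0.6\,\eps\|F\|$ on the band. The model is therefore $\eps$-accurate for small $\mu$.

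(b) For each port $v$ and each $j$, append a state with $\dot z_{vj}+t_jz_{vj}=(t_j/k)^{1/2}u_v$ and the collocated output. The result is again of the form \eqref{eq:ph}, and $\tr(M^{-1}R)$ has grown by $mk\delta/2$. By \eqref{eq:rk}, its transfer function is $\widetilde H=\wh H+(1-r_k)I$. Lemmas~\ref{lem:feed} and~\ref{lem:rk} give
\begin{align*}
\|\widetilde H-I\|=|g|\,\|\wh F-(r_k/g)I\|\le1.55\,\eps
\end{align*}
on the band, and so $\|\Cay(\widetilde H)\|\le\eps$ by \eqref{eq:cay}. Lemma~\ref{lem:bf} now yields
\begin{align*}
2\delta W\,m\ell\le2\pi\big(\tr(M^{-1}R)+m\ell\delta/2\big),
\end{align*}
which implies the first assertion. For a Galerkin projection, $M$ and $R$ are the Gram matrices of $\|p\|_a^2+\|q\|_b^2$ and $\|q\|_d^2$. Hence $R\le\bar\delta M$ and $\tr(M^{-1}R)\le\bar\delta N$.
\end{proof}

Every accurate model \eqref{eq:ph} thus needs a total damping that grows linearly with the bandwidth. The model in (a) concentrates it in a few strongly damped states, while a projection inherits at most $\bar\delta$ per state. Note that the model in (a) approximates the network on the band only; it does not reproduce the steady states.

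\begin{example*}
Take a pipe of unit length with $a=b=1$ and $d=50$, the parameters of the test problem in \cite{BMS}. Let $\delta=\omega_0=50$, $\Omega=5050$, and $\eps=10^{-8}$. Then (F) holds with $T=0.49$, and $W=100$. By Theorem~\ref{thm:lower}, every $\eps$-accurate Galerkin model has more than $2300$ states. The model of Theorem~\ref{thm:gap}(a) has $72$.
\end{example*}

\subsection{Krylov spaces with a single shift}
We finally return to the construction of \cite{EKLMM}, carried out in function spaces with both inputs on a single pipe. It satisfies (A2). For $L$ steps with a shift $s_0>0$, its flux space is $\KK+\operatorname{span}\{1,x\}$, where $\KK$ belongs to the $L$-fold shift $s_0$. For $s_0=0$, the flux space consists of polynomials of degree at most $2L$.

\begin{lemma}[Single shift]\label{lem:single}
Fix $L$ and $s_0\ge0$. Suppose that this model is $\eps$-accurate on pipes with $a=b=1$, $d=\delta$, and arbitrarily large length $T$. Then $s_0>0$ and
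\begin{align*}
L\ge\max\Big\{\frac\Omega\delta,\ \frac14\Big(\frac\Omega{\omega_0}\Big)^{1/4}\Big\}\log\frac1\eps .
\end{align*}
\end{lemma}
\begin{proof}
By the proof of Lemma~\ref{lem:feed}, $F\to I$ as $T\to\infty$. If $s_0=0$, scaling gives $|\Gamma q|\le C_LT^{-1/2}\|q\|_{L^2}$ on $Q_H$. Then \eqref{eq:lossless} yields $\|\wh F\|\le\|B\|^2/\Re\kappa\to0$, which contradicts the accuracy.

Let $s_0>0$. The flux for a unit input at the left end is $g\cosh(\kappa(T-x))/\sinh(\kappa T)$. Its $s$-derivatives at $s_0$ differ from those of $ge^{-\kappa x}$ by $o(1)$ in $H^1(0,T)$, and the same holds at the right end. An $L^2$-orthonormal basis of $\operatorname{span}\{1,x\}$ is of size $O(T^{-1/2})$ in $W^{1,\infty}$. With respect to these three groups of basis functions, the matrix of $\mathfrak a_s$ therefore tends to an invertible block diagonal matrix, and the traces of the third group tend to zero. It follows that $\wh F\to fI$, where $f$ belongs to the Galerkin model of order $2L$ with the $L$-fold shift $s_0$ on the half-line.

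On the half-line we have $F=1$, and the proofs of Lemmas~\ref{lem:pos}, \ref{lem:err}, and~\ref{lem:sum} apply unchanged. Hence $(1-f)/(1+f)$ is a product \eqref{eq:blaschke} of $2L$ factors that vanishes to order $2L$ at $s_0$, and so it equals $\beta^2$. Accuracy gives $|f-1|\le\eps$ and thus $|\beta|^2\le\eps$ on the band. In terms of \eqref{eq:f2},
\begin{align*}
2L\,f_2(t)\ge\ell,\qquad t=\log\kappa(s_0)-\log\rho .
\end{align*}
At $\omega=\Omega$ we use $f_2(t)\le f_2(0)=\operatorname{arsinh}(\alpha/\nu)\le\delta/(2\Omega)$, which gives the first bound. Since $\rho_1/\rho_0\ge(\Omega/\omega_0)^{1/2}$, we have $|t|\ge\frac14\log(\Omega/\omega_0)$ at $\omega_0$ or at $\Omega$. There we use $f_2(t)\le f_2(0)/\cosh t\le2e^{-|t|}$, which gives the second.
\end{proof}

By comparison, Lemma~\ref{lem:shifts} needs $(1+o(1))\Lambda\ell/\pi^2$ shifts for all networks at once. For $\omega_0\ge\delta$, this is at most $(1+o(1))\,\Omega\ell/(\pi\delta)$.

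\section{Discussion}

To leading order, the worst-case size of a Galerkin model is determined by the number of ports, the tolerance, and the number $\Lambda$. Explicit shifts attain this size on every network in $\Net(m,\delta)$, and the properties (P1)--(P4) require only $O(m)$ additional states. No other procedure for choosing the two spaces can improve the leading constant. For networks with long feed pipes and bands in the wave regime, much smaller models of the same structure exist, but their damping cannot come from a Galerkin projection.

Two constants remain undetermined. For networks that have both cycles and a varying friction rate, we obtain the uniform estimate \eqref{eq:decay} only with the factor $3/2$, and we do not know whether any such factor is needed. For arbitrary linear models and bands with a substantial diffusive part, we have determined the worst-case order only up to a factor $3$. Finally, all results concern the transfer function in exact arithmetic. The numerically stable computation of bases for the spaces \eqref{eq:spaces} is a separate question.

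\end{document}
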